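\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Small-Noise Limit Laws and Lower Bounds for\\
a Joint Diffusion Model of Clean and Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method LUD-DIF learns a joint diffusion model of clean and noisy data from unpaired samples, and its theory bounds the error caused by the missing pairs. This paper shows that removing that error entirely does not make the model accurate. We study the exact minimizer of the paired-data objective under independent additive noise of level $\sigma$. Consider the continuous-time model, started at a fixed diffusion level, with a bounded prior density that is locally Lipschitz on an open set of full probability. For every centered noise law with bounded density and finite variance, the total variation distance between generated and true noise tends to one as $\sigma\to0$. We also identify what is generated instead. Bounded noise collapses onto the extreme points of its support. For noise with all moments and a semiconvex log-density, the negative log-likelihood has a chi-square limit on the scale $\log(1/\sigma)$. Noise with well-defined polynomial tail exponents comes out with magnitude $\sigma^{\Theta+o(1)}$, where $\Theta$ is the random exit time of a Brownian motion from a shrinking convex set. For finitely many steps and semiconvex log-densities, we prove a sharp nonasymptotic lower bound on the spread of the output.
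\end{abstract}

\section{Introduction}
Many imaging tasks ask for a signal $X\in\R^d$ given an observation
\[Y=X+\Xi,\]
where the law of the noise $\Xi$ is unknown. When clean and noisy samples are only available separately, one can learn a generator of $Y$ given $X$ and train a restoration network on the synthetic pairs~\cite{zheng}. The value of this strategy depends on how closely the generated noise follows the true noise.

The method LUD-DIF of Bao, Dang, Duan, Jiao and Sun~\cite{bao} diffuses $X$ and $Y$ on a common schedule. In its reverse process the clean component evolves alone, and the noisy component is conditioned on the current state of the clean one. The evidence lower bound (ELBO) of this model requires pairs, which the method replaces by a surrogate called the weak coupling. Theorem~4.5 and Corollary~4.6 of~\cite{bao} bound the error of this replacement, and its reduction is left as an open problem. A complete solution would return the paired-data objective. To see how far the method can be improved in this way, one must therefore know what the minimizer of that objective generates.

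Conditioning on a diffused signal, introduced for inpainting by Song et al.~\cite{song}, is known to be inexact. The closest result to ours is that of Trippe et al.~\cite[Appendix~D.1]{trippe}, who show that the law of the sampled trajectory has an irreducible error and examine it for bivariate Gaussian data. Rout et al.~\cite{rout} analyze an inpainting bias in a linear model, and Liang et al.~\cite{liang} give upper bounds for samplers with mismatched scores. Slower diffusion of the condition is used as a remedy in~\cite{batzolis,chen}. An error in the trajectory, however, need not be visible in its endpoint. We know of no earlier limit law for the endpoint under non-Gaussian noise.

We obtain such laws from a conservation property. At small noise, the residual between the two components feels half of the correct reverse drift. At exactly this strength, its log-density is a martingale, so the reverse process makes the residual no more likely on average. The contributions are as follows.
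\begin{itemize}
\item For finitely many steps and semiconvex log-densities, the output is at least as spread out as an explicit Gaussian. This holds for every choice of conditioning inputs and initial state that is independent of the sampling noise, and Gaussian data attain the bound (Theorem~\ref{thm:finite}).
\item In continuous time, from a fixed starting level and for priors satisfying Assumption~\ref{ass:data}, the total variation error tends to one as $\sigma\to0$. This holds for every independent centered noise with bounded density and finite variance (Theorem~\ref{thm:singular}).
\item In the same setting we prove three limit laws: for bounded noise, for semiconvex light-tailed noise, and for noise with tail exponents (Theorem~\ref{thm:limits}). The generated noise has the right magnitude on the logarithmic scale if and only if the true noise has moments of all orders (Corollary~\ref{cor:moments}).
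\end{itemize}

\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm, $\gamma_v$ for the law $\mathcal N(0,vI_d)$ and its density, and $\Rightarrow$ for convergence in law. The letters $G,G',G_k$ denote independent standard Gaussian vectors. Let $X$ have density $\mu$, in units such that $\E|X-\E X|^2=d$. Let $\Xi=\sigma\xi$, where $\xi$ is independent of $X$, has density $f$, and satisfies $\E\xi=0$ and $\E|\xi|^2=d$. Put $\rho=\sqrt{1+\sigma^2}$.

\paragraph{Forward process}
LUD-DIF normalizes $X$ and $Y$ to unit average variance and applies to each the chain of~\cite{ho}, with signal coefficients $\sqrt{\bar\alpha_k}$, $0\le k\le T$. Divide the states by $\sqrt{\bar\alpha_k}$ and undo the normalization. The two chains become independent Brownian perturbations with marginals
\[X_t=X+\sqrt t\,G,\qquad Y_t=Y+\rho\sqrt t\,G',\]
observed at the levels $t_k=(1-\bar\alpha_k)/\bar\alpha_k$, with $t_0=0$. Let $\delta_k=t_k-t_{k-1}$ and $\mu_t=\mu*\gamma_t$. Let $p_{s,t}$ be the density of $(X_s,Y_t)$, and $p_t=p_{t,t}$.

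\paragraph{Reverse process}
The model~\cite[(3.6)]{bao} has two Gaussian kernels per step. One generates $X_{t_{k-1}}$ from $X_{t_k}$. The other generates $Y_{t_{k-1}}$ from $(X_{t_{k-1}},Y_{t_k})$. In our coordinates their prescribed variances are $s_k^2$ and $\rho^2s_k^2$. Both standard choices in~\cite{ho} satisfy
\begin{equation}\label{eq:var}
\delta_kt_{k-1}/t_k\le s_k^2\le\delta_k.
\end{equation}

\paragraph{ELBO formulation}
The paired-data objective $\mathcal L_{\rm joint}$ is a sum of least-squares losses for the means of these kernels~\cite[(3.11)--(3.13)]{bao}. It is minimized by the means $\E[X_{t_{k-1}}\mid X_{t_k}]$ and $\E[Y_{t_{k-1}}\mid X_{t_{k-1}},Y_{t_k}]$. We call this minimizer the \emph{ideal model}. It has no coupling, approximation or training error.

\section{The Ideal LUD-DIF Model}
\subsection{Problem Formulation}
By Tweedie's formula, the noisy component of the ideal model is
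\begin{equation}\label{eq:chain}
\widehat Y^{k-1}=\widehat Y^k+\rho^2\delta_k\nabla_y\log p_{t_{k-1},t_k}(x^{k-1},\widehat Y^k)+\rho s_kG_k,\qquad k=T,\dots,1,
\end{equation}
where $x^{T-1},\dots,x^0$ are the conditioning inputs. Given a clean signal $x$, we compare the law $\widehat p(\cdot|x)$ of the output with the true law $p_{Y|X}(\cdot|x)$.

For Gaussian noise the weak coupling can be chosen exact~\cite[Remark~3.5]{bao}. The bounds in~\cite[Theorem~4.5, Corollary~4.6]{bao} then vanish, and the ideal model also minimizes the unpaired objective. Those bounds concern the surrogate pairs and their loss. Our results do not contradict them, but show that they cannot be extended to $\widehat p$.

\subsection{A lower bound for finitely many steps}
Let $\mathcal S(v)$ be the class of positive densities $g$ for which $\log g(z)+|z|^2/(2v)$ is convex.

\begin{assumption}[Semiconvexity]\label{ass:semi}
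There are $\lambda,h>0$ with $\mu\in\mathcal S(\lambda)$ and $f\in\mathcal S(h)$.
\end{assumption}

Every law convolved with $\gamma_v$ lies in $\mathcal S(v)$. The condition on $f$ follows from a bound on the Hessian of $\log f$, which is the sufficient condition for posterior stability in~\cite[Appendix~A.7]{bao}. Define
\[
w_k=h\sigma^2+\rho^2t_k+\frac{\lambda t_k}{\lambda+t_k},\qquad
a_k=\frac{w_{k-1}}{w_{k-1}+\rho^2\delta_k},\qquad
\mathsf V=\rho^2\sum_{k=1}^Ts_k^2\prod_{j<k}a_j^2 .
\]
For a set $A$ of finite volume, let $A^*$ be the centered ball of the same volume.

\begin{theorem}[Gaussian comparison]\label{thm:finite}
Suppose that Assumption~\ref{ass:semi} holds and $\mathsf V>0$. Let $(x^0,\dots,x^{T-1},\widehat Y^T)$ be any random vector independent of $(G_1,\dots,G_T)$.
\begin{enumerate}
\item[(i)] For every Borel set $A$ of finite volume, $\Prob(\widehat Y^0\in A)\le\gamma_{\mathsf V}(A^*)$. Hence, for all $x\in\R^d$ and $r>0$,
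\begin{equation}\label{eq:tv}
\|p_{Y|X}(\cdot|x)-\operatorname{Law}(\widehat Y^0)\|_{\TV}\ge\Prob(|\xi|\le r)-\Prob(\chi_d^2\le r^2\sigma^2/\mathsf V).
\end{equation}
If $\mu=f=\gamma_1$, $\lambda=h=1$, and the inputs and initial state are deterministic, then $\widehat Y^0$ is Gaussian with covariance exactly $\mathsf VI_d$.
\item[(ii)] Assume~\eqref{eq:var}. Let $\sigma^2\le\varepsilon\le1/4$, $h\sigma^2e^{1/\varepsilon}\le\min\{\lambda,t_T\}$, and $\delta_k\le\varepsilon(h\sigma^2+2t_{k-1})$ for all $k$. Then $\mathsf V\ge h\sigma^2/(8e^5\varepsilon)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:finite}.\end{proof}

Under~\eqref{eq:var}, the distance in~\eqref{eq:tv} therefore tends to one whenever $\sigma\to0$, $t_T/\sigma^2\to\infty$ and $\max_k\delta_k/(\sigma^2+t_{k-1})\to0$. The inputs may be a forward path of $x$, fresh perturbations of $x$, or $x$ itself.

\begin{remark}[Moderate noise]
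For $\lambda=h=1$, let the mesh tend to zero under~\eqref{eq:var}, and then let $t_T\to\infty$. The sum defining $\mathsf V$ converges to
\[\int_0^\infty\frac{\sigma^2\dd t}{(1+t)^2-\rho^{-2}}=\sigma^2\rho\operatorname{arsinh}(1/\sigma).\]
At $\sigma=0.1$ this already exceeds $3\sigma^2$.
\end{remark}

\section{The Bias Analysis at Small Noise}\label{sec:limit}
We now determine what the ideal model generates. This section concerns its continuous-time version,
\begin{equation}\label{eq:sde}
\dd\widehat X_t=\nabla\log\mu_t(\widehat X_t)\dd\bar t+\dd W,\qquad
\dd\widehat Y_t=\rho^2\nabla_y\log p_t(\widehat X_t,\widehat Y_t)\dd\bar t+\rho\dd W'.
\end{equation}
Here $t$ decreases from $t_*$ to $0$, $\dd\bar t=-\dd t$, and $W,W'$ are independent Brownian motions, independent of the initial state. The dimension and the densities $\mu,f$ are fixed as $\sigma\to0$.

Except in Proposition~\ref{prop:short}, the level $t_*>0$ is fixed too. We take $\widehat X_{t_*}\sim\mu_{t_*}$, so that $\widehat X$ has the law of the forward process~\cite{hp}. The state $\widehat Y_{t_*}$ is arbitrary, provided that the initial pair converges in law as $\sigma\to0$. Pure noise, the choice $\widehat Y_{t_*}=\widehat X_{t_*}$, and the exact joint law are all allowed. The generated noise is
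\[\widehat\Xi=\lim_{t\downarrow0}(\widehat Y_t-\widehat X_t).\]
We set $\widehat\Xi=0$ if the limit does not exist; the proof of Proposition~\ref{prop:reduce} shows that the probability of this event tends to zero.

\begin{assumption}[Data and noise]\label{ass:data}
The densities $\mu$ and $f$ are bounded. The density $\mu$ is positive and locally Lipschitz on an open set $\mathcal O$ with $\Prob(X\in\mathcal O)=1$.
\end{assumption}

This admits every noise law allowed by~\cite[Assumption~4.2]{bao}. The prior may be compactly supported and multimodal, for instance uniform on a finite union of boxes.

Let $f_u=f*\gamma_u$. The residual will be compared with the process
\begin{equation}\label{eq:ref}
\dd\zeta_u=\tfrac12\nabla\log f_u(\zeta_u)\dd\bar u+\dd B,
\end{equation}
where $u$ decreases from $U$ to $0$ and $B$ is a Brownian motion. The correct reverse diffusion has twice this drift. Process~\eqref{eq:ref} is annealed Langevin dynamics~\cite{ermon} run at the speed of the heat flow; see~\cite[Remark~3.6]{strasman} for the contrast between the two. Put
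\[Z_u=-2\log\bigl((2\pi u)^{d/2}f_u(\zeta_u)\bigr)\ge0.\]

\begin{proposition}[Conservation of log-likelihood]\label{prop:cons}
Start~\eqref{eq:ref} from a deterministic point. Then $\log f_u(\zeta_u)$ is a martingale as $u$ decreases in $(0,U]$. With $s=\log(U/u)$,
\begin{equation}\label{eq:moments}
\E Z_u=Z_U+sd,\qquad \operatorname{Var}Z_u\le4s(Z_U+sd),\qquad \E f_u(\zeta_u)\le\bigl(2\pi u(1+s)\bigr)^{-d/2}.
\end{equation}
The limit $\zeta_0$ exists almost surely, lies in the support of $\xi$, and satisfies
\begin{equation}\label{eq:move}
\E|\zeta_0-\zeta_U|\le\sqrt U\bigl(\sqrt{Z_U}+3\sqrt d\bigr).
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:cons}.\end{proof}

The It\^o computation behind this statement is the one used in~\cite{karczewski,skreta} to track log-densities along samplers. What matters here is that the drift cancels at the coefficient $\frac12$.

\begin{proposition}[Removal of the prior]\label{prop:reduce}
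Suppose that Assumption~\ref{ass:data} holds. For every $\varepsilon>0$ there is $\tau>0$ with the following property. For all small $\sigma$, the law of $\widehat\Xi/\sigma$ is within $\varepsilon$ in total variation of a mixture of laws of $\zeta_0$, started at $U=(2+\sigma^2)\tau/\sigma^2$ from points with $|\zeta_U|^2\le\tau^{-1/8}U$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:reduce}.\end{proof}

The first consequence is that the error takes its largest possible value in the limit.

\begin{theorem}[Lower bound for every noise density]\label{thm:singular}
Under Assumption~\ref{ass:data}, the model~\eqref{eq:sde} satisfies
\[\E_X\|p_{Y|X}(\cdot|X)-\widehat p(\cdot|X)\|_{\TV}\ \ge\ \|\operatorname{Law}(\Xi)-\operatorname{Law}(\widehat\Xi)\|_{\TV}\longrightarrow1\qquad(\sigma\to0).\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:singular}.\end{proof}

The way in which the model fails depends on the tails of the noise.

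\begin{assumption}[Tail exponents]\label{ass:tail}
For each unit vector $e$, the number
\[\nu(e)=\lim_{\eta\downarrow0}\ \liminf_{r\to\infty}\frac{-\log\Prob(|\xi-re|<\eta r)}{\log r}\in[2,\infty]\]
is unchanged when $\liminf$ is replaced by $\limsup$.
\end{assumption}

The bound $\nu\ge2$ is Chebyshev's inequality. If all moments are finite, the assumption holds with $\nu\equiv\infty$. The exponents define a convex set and its gauge:
\[K=\{x:\ip xe\le\sqrt{\nu(e)}\text{ for all }|e|=1\},\qquad |x|_K=\sup_{|e|=1}\frac{\ip xe_+}{\sqrt{\nu(e)}}.\]

\begin{theorem}[Limit laws for the generated noise]\label{thm:limits}
Suppose that Assumption~\ref{ass:data} holds, and let $\sigma\to0$ in the model~\eqref{eq:sde}.
\begin{enumerate}
\item[(i)] If $\xi$ has compact support $\mathcal K$, then
\[\widehat\Xi/\sigma\ \Rightarrow\ \operatorname*{arg\,max}_{z\in\mathcal K}\ip zG,\]
where the maximizer is almost surely unique.
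\item[(ii)] If $\xi$ has moments of all orders and $f\in\mathcal S(h)$ for some $h>0$, then
\[\frac{-\log f(\widehat\Xi/\sigma)}{\log(1/\sigma)}\ \Rightarrow\ \chi_d^2.\]
\item[(iii)] If Assumption~\ref{ass:tail} holds and $b$ is a standard Brownian motion in $\R^d$, then
\[\frac{\log(\sigma+|\widehat\Xi|)}{\log\sigma}\ \Rightarrow\ \Theta:=\inf\{\theta\ge0:|b_\theta|_K^2\ge1-\theta\}.\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:limits}.\end{proof}

For the true noise, the ratio in (iii) tends to $1$. Thus the signal-to-noise ratio of a generated pair, measured in decibels, is asymptotically a random fraction $\Theta$ of the correct one. The next result needs no regularity of the tails.

\begin{corollary}[No finite number of moments suffices]\label{cor:moments}
Under Assumption~\ref{ass:data}, the ratio $\log(\sigma+|\widehat\Xi|)/\log\sigma$ tends to $1$ in probability if and only if $\xi$ has moments of all orders.
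\end{corollary}
\begin{proof}See Appendix~\ref{app:last}.\end{proof}

A bias remains even if the process starts from the exact joint law at a level comparable to the noise. Let $H$ denote differential entropy.

\begin{proposition}[Short reverse processes]\label{prop:short}
Suppose that Assumption~\ref{ass:data} holds and $f\in\mathcal S(h)$. Fix $U>0$, and start~\eqref{eq:sde} from $p_{t_*}$ at $t_*=U\sigma^2/(2+\sigma^2)$. As $\sigma\to0$, the law of $\widehat\Xi/\sigma$ converges in total variation to a law $Q$ with
\[-\int\log f\dd Q=H(f*\gamma_U)>H(f).\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:last}.\end{proof}

\section{Examples}
We apply Theorem~\ref{thm:limits} to standard noise laws, scaled to unit variance per coordinate.

\paragraph{Bounded noise}
The limit in (i) depends only on the convex hull of the support. Uniform noise on $[-\sqrt3,\sqrt3]^d$ becomes binary noise, uniform on $\{\pm\sqrt3\}^d$. In one dimension, every bounded noise becomes a fair coin toss between the two ends of its support.

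\paragraph{Light tails}
For Gaussian noise, $|\widehat\Xi|^2/(\sigma^2\log\sigma^{-2})\Rightarrow\chi_d^2$. For logistic noise in one dimension, $-\log f(z)\sim\pi|z|/\sqrt3$, so $|\widehat\Xi|/(\sigma\log\sigma^{-1})\Rightarrow(\sqrt3/\pi)\chi_1^2$.

\paragraph{Polynomial tails}
For multivariate Student noise with $\nu>2$ degrees of freedom, $K$ is the ball of radius $\sqrt\nu$. Then $0<\Theta<1$ almost surely. Optional stopping gives $d\,\E\Theta=\nu(1-\E\Theta)$, that is,
\[\E\Theta=\frac{\nu}{\nu+d}.\]
For independent Student coordinates, $\nu(e)$ equals $\nu$ times the number of nonzero entries of $e$, and $K=[-\sqrt\nu,\sqrt\nu]^d$. Here $\Theta$ is the minimum of $d$ independent one-dimensional exit times. When $\nu>4$, both examples meet the moment condition of~\cite{bao} with $m=2$, as well as its Hessian condition.

\section{Conclusion and Future Work}
Under the stated assumptions, a better coupling cannot by itself make the reverse model of LUD-DIF accurate at small noise, because the model trained on true pairs already has total variation error tending to one. The obstruction comes from conditioning on a signal that is still being denoised. It does not apply to models trained to condition on the undiffused signal, as in~\cite{batzolis}.

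The analysis has three limitations. It treats the stochastic reverse model whose ELBO is optimized in~\cite{bao}, whereas the experiments there use DDIM samplers from an aligned state; we make no claim about those experiments. The limit laws are proved in continuous time and fixed dimension, without a rate. Finally, signal-dependent noise and priors on lower-dimensional sets are not covered.

\appendix
\section{Theoretical details}
We begin with two standard lemmas. The gradient bounds in the first go back to~\cite{jz,hamilton}.

\begin{lemma}[Gaussian smoothing]\label{lem:score}
Let $R$ be a random vector in $\R^n$, let $g$ be the density of $R+\sqrt uG$, and put
$Z(z)=-2\log((2\pi u)^{n/2}g(z))=-2\log\E e^{-|z-R|^2/(2u)}$. Then
\[u|\nabla\log g(z)|^2\le\E\bigl[|G|^2\bigm|R+\sqrt uG=z\bigr]\le Z(z)\le\E|z-R|^2/u.\]
If $R$ has a density bounded by $F$, then also $u|\nabla\log g|^2\le2\log(F/g)$.
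\end{lemma}
\begin{proof}
Write $\E_z$ for the conditional expectation. We have $\sqrt u\nabla\log g(z)=-\E_zG$ and $\E_ze^{|G|^2/2}=e^{Z(z)/2}$. Each of the three inequalities is now an instance of Jensen's inequality. In the bounded case, $e^{\ip a{\E_zG}}\le\E_ze^{\ip aG}\le Fe^{|a|^2/2}/g(z)$. Take $a=\E_zG$.
\end{proof}

In particular, the drifts in~\eqref{eq:sde} and~\eqref{eq:ref} are smooth and grow at most linearly on compact intervals of positive time. The equations have unique nonexplosive solutions there.

\begin{lemma}[Semiconvex log-densities]\label{lem:semi}
If $g_i\in\mathcal S(v_i)$, then $g_1*g_2\in\mathcal S(v_1+v_2)$. If $g\in\mathcal S(v)$ is differentiable, then $v|\nabla\log g|^2\le-2\log((2\pi v)^{d/2}g)$.
\end{lemma}
\begin{proof}
Write $g_i(z)=e^{\psi_i(z)-|z|^2/(2v_i)}$ with $\psi_i$ convex, and let $v=v_1+v_2$. Then
\[e^{|r|^2/(2v)}(g_1*g_2)(r)=\int e^{\psi_1(v_1r/v+z)+\psi_2(v_2r/v-z)-v|z|^2/(2v_1v_2)}\dd z,\]
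which is log-convex in $r$ by H\"older's inequality. For the second claim, integrate $g(r+z)\ge g(r)\exp(\ip{\nabla\log g(r)}z-|z|^2/(2v))$ over $z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
\textbf{Part (i).} Write $R\prec v$ if $\Prob(R\in A)\le\gamma_v(A^*)$ for all Borel sets $A$ of finite volume. By convention, $R\prec0$ always holds. We propagate this relation along the chain, in the manner of~\cite{hmy}.

Given $X_s=x$, the law of $X$ lies in $\mathcal S(\lambda s/(\lambda+s))$ if $s>0$, and is a point mass if $s=0$. By Lemma~\ref{lem:semi}, the law of $Y_{t_k}$ given $X_{t_{k-1}}=x$ lies in $\mathcal S(w_{k-1}+\rho^2\delta_k)$. Hence the map
\[M(y)=y+\rho^2\delta_k\nabla_y\log p_{t_{k-1},t_k}(x,y)\]
has a symmetric Jacobian that is at least $a_kI_d$. It is therefore injective, and $\operatorname{vol}(M^{-1}A)\le a_k^{-d}\operatorname{vol}(A)$. So $R\prec v$ implies $M(R)\prec a_k^2v$.

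Next, $R\prec v$ implies $R+\sqrt cG\prec v+c$ for $c>0$. For $v=0$ this holds because centered balls maximize $\gamma_c$ at given volume. For $v>0$, let $\psi=1_A*\gamma_c$, with symmetric decreasing rearrangement $\psi^*$. The layer-cake formula gives $\E\psi(R)\le\int\psi^*\gamma_v$. Riesz's inequality~\cite[Theorem~3.7]{ll} gives $\int_E1_A*\gamma_c\le\int_{E^*}1_{A^*}*\gamma_c$ for every set $E$ of finite volume. Maximizing over $E$ of given volume yields $\int_D\psi^*\le\int_D1_{A^*}*\gamma_c$ for every centered ball $D$. Since $\gamma_v$ is a positive mixture of indicators of such balls, $\E\psi(R)\le\gamma_{v+c}(A^*)$.

Condition on the inputs and the initial state, and apply these two facts for $k=T,\dots,1$. This gives $\widehat Y^0\prec\mathsf V$. The ball of radius $r\sigma$ about $x$ then gives~\eqref{eq:tv}. For Gaussian data, $M$ is affine with Jacobian $a_kI_d$, which proves the last claim.

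\textbf{Part (ii).} Put $m_k=h\sigma^2+2t_k$. Then $w_k\ge m_k/(1+t_k/\lambda)$. Since $2\delta_j/m_{j-1}\le2\varepsilon$ and $\rho^2(1+2\varepsilon)\le1+4\varepsilon$,
\[-2\log a_j\le\frac{2\rho^2\delta_j}{m_{j-1}}+\frac{\rho^2\delta_j}\lambda\le(1+4\varepsilon)\log\frac{m_j}{m_{j-1}}+\frac{\rho^2\delta_j}\lambda.\]
Let $n$ be the first index with $m_n\ge m_0e^{1/\varepsilon}$. For $k\le n$ we have $t_{k-1}\le\lambda/2$, so summation gives $\prod_{j<k}a_j^2\ge e^{-5}m_0/m_{k-1}$. Let $l$ be the first index with $t_l\ge m_0$. Then $m_l\le3(1+2\varepsilon)m_0<e^2m_0$, so $l<n$. For $k>l$ we have $\delta_k\le t_{k-1}$, and thus $s_k^2\ge\delta_k/2$. Consequently
\[\mathsf V\ge\frac{m_0}{2e^5}\sum_{k=l+1}^n\frac{\delta_k}{m_{k-1}}\ge\frac{m_0}{4e^5}\log\frac{m_n}{m_l}\ge\frac{m_0}{4e^5}\Bigl(\frac1\varepsilon-2\Bigr)\ge\frac{h\sigma^2}{8e^5\varepsilon}.\]

\subsection{Proof of Proposition~\ref{prop:cons}}\label{app:cons}
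The heat equation gives $\partial_u\log f_u=\frac12\Delta\log f_u+\frac12|\nabla\log f_u|^2$. Since $u$ decreases, this term cancels both drift terms in It\^o's formula, leaving
\begin{equation}\label{eq:mart}
\dd\log f_u(\zeta_u)=\ip{\nabla\log f_u(\zeta_u)}{\dd B}.
\end{equation}
By linear growth, this is a square-integrable martingale on each $[u,U]$ with $u>0$. In the time $s=\log(U/u)$, the process $Z-sd$ is therefore a martingale. By Lemma~\ref{lem:score}, its quadratic variation grows at rate at most $4Z$. This proves the first two claims in~\eqref{eq:moments}.

For the third we compare $Z$ with a squared Bessel process, as in~\cite{hajek}. Fix a final time $s_1$ and put $a=1+s_1-s$. The drift of $\Psi=a^{-d/2}e^{-Z/(2a)}$ is at most
\[\Psi\Bigl(\frac d{2a}-\frac Z{2a^2}-\frac d{2a}+\frac Z{2a^2}\Bigr)=0.\]
Hence $\E e^{-Z/2}\le(1+s_1)^{-d/2}$ at time $s_1$, as required.

The expected total length of the drift in~\eqref{eq:ref} is at most
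\[\frac12\int_0^U\sqrt{\frac{Z_U+d\log(U/u)}u}\dd u\le\sqrt U\bigl(\sqrt{Z_U}+\sqrt{2d}\bigr).\]
So $\zeta_0$ exists, and adding $\sqrt{dU}$ for the Brownian increment gives~\eqref{eq:move}. Finally, $\operatorname{dist}(\zeta_u,\operatorname{supp}\xi)^2\le uZ_u$, and $u\E Z_u\to0$.

By the strong Markov property, all these statements also hold conditionally from a stopping time with $u>0$.

\subsection{Proof of Proposition~\ref{prop:reduce}}\label{app:reduce}
Choose a compact set $\mathcal C\subset\mathcal O$ whose interior has $\mu$-mass greater than $1-\varepsilon/4$, and a compact neighborhood $\mathcal C'\subset\mathcal O$ of $\mathcal C$. By Assumption~\ref{ass:data}, there is $C_\mu$ such that
\[|\mu(x+z)-\mu(x)|\le C_\mu\,\mu(x)|z|\qquad(x\in\mathcal C',\ z\in\R^d).\]
Let $\sigma\le1$, $\kappa=1+\rho^2$ and $u=\kappa t/\sigma^2$. The density of $Y_t-X_t=\Xi+\sqrt t(\rho G'-G)$ is $q_t(r)=\sigma^{-d}f_u(r/\sigma)$. Write $Z=-2\log((2\pi\kappa t)^{d/2}q_t(r))$, which equals $Z_u$ when $\zeta_u=r/\sigma$.

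\medskip\noindent\textbf{Step 1. Drift estimate.}
Let $x\in\mathcal C'$ and $r=y-x$. Let $\E_r$ denote expectation given $Y_t-X_t=r$, and put $\omega=\mu(x-\sqrt tG)/\mu(x)$. Tweedie's formula gives
\[\nabla_y\log p_t(x,y)=-\frac{\E_r[G'\omega]}{\rho\sqrt t\,\E_r\omega},\qquad
\nabla\log q_t(r)=-\frac{\E_rG'}{\rho\sqrt t},\qquad
\nabla\log\mu_t(x)=-\frac{\E[G\omega]}{\sqrt t\,\E\omega}.\]
The vectors $(\rho G'-G)/\sqrt\kappa$ and $(G'+\rho G)/\sqrt\kappa$ are independent standard Gaussians, and the conditioning involves only the first. So Lemma~\ref{lem:score} gives $\E_r(|G|^2+|G'|^2)\le d+Z$. Also $|\omega-1|\le C_\mu\sqrt t|G|$. If $C_\mu^2t(d+Z)\le1/4$, then $\E_r\omega$ and $\E\omega$ are at least $1/2$, and Cauchy--Schwarz yields
\begin{equation}\label{eq:drift}
|\nabla_y\log p_t(x,y)-\nabla\log q_t(r)|\le C_\mu(d+Z),\qquad|\nabla\log\mu_t(x)|\le2C_\mu d.
\end{equation}

\medskip\noindent\textbf{Step 2. Change of measure.}
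Consider the system
\[\dd\widetilde X_t=\dd W,\qquad\dd\widetilde Y_t=\tfrac\kappa2\nabla\log q_t(\widetilde Y_t-\widetilde X_t)\dd\bar t+\rho\dd W'.\]
Its rescaled residual $\zeta_u=(\widetilde Y_t-\widetilde X_t)/\sigma$ solves~\eqref{eq:ref}. Start this system and~\eqref{eq:sde} at level $\tau$ from a common point $(x,y)$, where
\begin{equation}\label{eq:good}
x\in\mathcal C,\qquad|y-x|^2\le\tau^{7/8},\qquad d\sigma^2\le\tau^{7/8}.
\end{equation}
We claim that the total variation distance between the path laws on $(0,\tau]$ tends to zero as $\tau\to0$, uniformly under~\eqref{eq:good}.

Initially $Z\le\tau^{-1/8}$, by Lemma~\ref{lem:score}. Stop a path when its first component leaves the interior of $\mathcal C'$, when $Z$ reaches $t^{-1/4}$, or when $\int|\nabla\log f_u(\zeta_u)|^2\dd\bar u$ reaches $\sigma^{-2}$. For the comparison system, each of these events has vanishing probability:
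\begin{itemize}
\item The first requires a Brownian motion to move a fixed distance within time $\tau$.
\item For the second, apply Doob's inequality to the submartingale $Z$ on each interval $\tau e^{-n}\le t\le\tau e^{1-n}$. The probability is at most $\sum_{n\ge1}(\tau e^{1-n})^{1/4}(\tau^{-1/8}+nd)=O(\tau^{1/8})$.
\item For the third, put $F=\|f\|_\infty$. By~\eqref{eq:mart}, the integral is the quadratic variation of the nonnegative martingale $\log(F/f_u(\zeta_u))$. A Brownian motion started at $a\ge0$ stays nonnegative for time $\sigma^{-2}$ with probability at most $a\sigma$. Here $a=O(\log(1/\sigma)+\tau^{-1/8})$, so $a\sigma\to0$.
\end{itemize}
For small $\tau$, the estimate~\eqref{eq:drift} holds until the stopping time. Since $\rho^2-\kappa/2=\sigma^2/2$, the squared difference of the drifts has integral $O(\sqrt\tau+\sigma^2)$ up to that time. Girsanov's theorem and Pinsker's inequality bound the distance between the stopped laws on $[t,\tau]$ by the square root of this quantity, uniformly in $t>0$. Let $t\downarrow0$ and add the probability of stopping. This proves the claim.

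\medskip\noindent\textbf{Step 3. Reaching the region~\eqref{eq:good}.}
Fix $\tau>0$. As $\sigma\to0$, the density $p_t$ converges with its spatial derivatives to $\gamma_{2t}(y-x)\mu_{t/2}((x+y)/2)$, locally uniformly on $[\tau,t_*]\times\R^{2d}$. By stability of equations with locally Lipschitz coefficients, $(\widehat X_\tau,\widehat Y_\tau)$ converges in law to the solution for $\sigma=0$. That solution satisfies
\[\dd\widehat Y_t=t^{-1}\bigl(m_t(z_t)-\widehat Y_t\bigr)\dd\bar t+\dd W',\qquad z_t=\tfrac12(\widehat X_t+\widehat Y_t),\quad m_t(z)=\E[X\mid X_{t/2}=z].\]
We show that it obeys $|\widehat Y_t-\widehat X_t|=O(t^{0.45})$ almost surely. The constants in this step may be random.

Let $N_t$ be the increment of $W'$ from level $t$ to level $0$. Both $N_t$ and $\widehat X_t-\widehat X_0$ are Brownian motions in $t$, so both are $O(t^{0.45})$. There is $c>0$ with $\mu\ge c$ on the ball of radius $2c$ about $\widehat X_0$. Given $z$, let $z'$ be its projection on the ball of radius $c$ about $\widehat X_0$. Restrict the expectation that defines $Z$ in Lemma~\ref{lem:score} to $|X-z'|\le\sqrt t$. This gives, uniformly in $z$,
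\[|m_t(z)-z|\le(|z-\widehat X_0|-c)_++O\bigl(\sqrt{t\log(1/t)}\bigr).\]
The function $D=\widehat Y_t+N_t-\widehat X_0$ is differentiable in $s=-\log t$, with $D'=m_t(z_t)-\widehat Y_t$. Both $z_t-\widehat X_0$ and $\widehat Y_t-z_t$ equal $D/2+O(t^{0.45})$. Therefore, for almost every large $s$,
\[|D|'\le-\min\{|D|/2,c\}+O(e^{-0.45s}).\]
It follows that $|D|\le2c$ eventually, and then that $|D|=O(e^{-0.45s})$. This proves the bound.

Since $0.9>7/8$, for each small $\tau$ the limiting pair lies in the open set $\{x\in\operatorname{int}\mathcal C,\ |y-x|^2<\tau^{7/8}\}$ with probability greater than $1-\varepsilon/2$. The same then holds for all small $\sigma$. Choose $\tau$ so that the distance in Step~2 is also below $\varepsilon/2$, and use the Markov property at level $\tau$. This proves the proposition.

\medskip
It now suffices to prove Theorems~\ref{thm:singular} and~\ref{thm:limits} with $\sigma\zeta_0$ in place of $\widehat\Xi$. We may work along an arbitrary sequence $U\to\infty$, with deterministic starting points $|\zeta_U|=O(\sqrt U)$. Then
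\[Z_U=O(1),\qquad L:=\log U=2\log(1/\sigma)+O(1).\]

\subsection{Proof of Theorem~\ref{thm:singular}}\label{app:singular}
The inequality follows from data processing, since $\widehat X_0\sim\mu$. For the limit, let $F=\|f\|_\infty$ and $\phi_u=\log(F/f_u(\zeta_u))$, which is a martingale. The last bound of Lemma~\ref{lem:score}, used as in the proof of~\eqref{eq:move}, gives
\begin{equation}\label{eq:move2}
\E\bigl[|\zeta_0-\zeta_u|\bigm|\zeta_u\bigr]\le\sqrt u\bigl(\sqrt{2\phi_u}+\sqrt d\bigr).
\end{equation}
Since $\E\phi_u=\phi_U$, Fatou's lemma shows that $\liminf_{u\to0}|\zeta_u-\zeta_0|/\sqrt u<\infty$ almost surely.

Fix $\varepsilon>0$. Choose $c>0$ with $\Prob(f(\xi)>c)>1-\varepsilon$, and put $C=(\sqrt{2\log(F/c)}+\sqrt d)/\varepsilon$. At a Lebesgue point $z$ of $f$, we have $f_u(z')\to f(z)$ when $u\to0$ and $|z'-z|=O(\sqrt u)$. Hence there are $\delta>0$ and a Borel set $E$ of Lebesgue points, with $f>c$ on $E$ and $\Prob(\xi\in E)>1-\varepsilon$, such that
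\[f_u(z')>c\quad\text{whenever }z\in E,\ u\le\delta,\ |z'-z|\le C\sqrt u.\]

By~\eqref{eq:moments}, $f_\delta(\zeta_\delta)<c$ with probability tending to one. Suppose that this holds and that $\zeta_0\in E$. Then $f_u(\zeta_u)\to f(\zeta_0)>c$ along a sequence $u\to0$. So, as $u$ decreases from $\delta$, there is a first level $u_1>0$ with $f_{u_1}(\zeta_{u_1})=c$. The choice of $E$ forces $|\zeta_0-\zeta_{u_1}|>C\sqrt{u_1}$. By~\eqref{eq:move2} at the stopping time $u_1$, this has probability at most $\varepsilon$. Thus $\limsup\Prob(\zeta_0\in E)\le\varepsilon$, and $\varepsilon$ is arbitrary.

\subsection{Proof of Theorem~\ref{thm:limits}}\label{app:limits}
Use the time $s=\log(U/u)$ and put $v=\zeta_u/\sqrt u$. Define the convex function
\[\Lambda_u(v)=\log\E\exp\Bigl(\frac{\ip v\xi}{\sqrt u}-\frac{|\xi|^2}{2u}\Bigr)\ge-\frac d{2u},\]
where the bound is Jensen's inequality. We write $\Lambda$ and $\nabla\Lambda$ for its value and gradient along the process. Since $f_u(\sqrt uv)=\gamma_u(\sqrt uv)e^{\Lambda_u(v)}$, we have $Z=|v|^2-2\Lambda$ and $\sqrt u\nabla\log f_u=\nabla\Lambda-v$. By~\eqref{eq:ref} and~\eqref{eq:mart}, there is a standard Brownian motion $\beta$ with
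\begin{equation}\label{eq:v}
\dd v=\tfrac12\nabla\Lambda\dd s+\dd\beta,\qquad
\dd\Lambda=\tfrac12\ip v{\nabla\Lambda}\dd s+\ip{\nabla\Lambda}{\dd\beta}.
\end{equation}
Lemma~\ref{lem:score} says that $|\nabla\Lambda-v|^2\le Z$, that is,
\begin{equation}\label{eq:out}
\ip v{\nabla\Lambda}\ge\Lambda+\tfrac12|\nabla\Lambda|^2.
\end{equation}

\medskip\noindent\textbf{Step 1. Proof of (i).}
The maximizer is unique wherever the support function of $\mathcal K$ is differentiable, hence almost everywhere. Let $u_0=L^{-1/2}$. Since $|\nabla\Lambda_u|=O(u^{-1/2})$, the total drift of $v$ down to level $u_0$ is $O(L^{1/4})$. The elapsed time is $L+\frac12\log L$, so $L^{-1/4}\zeta_{u_0}\Rightarrow G$.

By compactness, all balls of radius $\varepsilon$ centered in $\mathcal K$ have mass at least some $c_\varepsilon>0$. Therefore
\[\sqrt{uZ_u}\le\operatorname{dist}(\zeta_u,\mathcal K)+\varepsilon+\sqrt{2u\log(1/c_\varepsilon)}.\]
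The variable $|\zeta_0-\zeta_{u_0}|-\operatorname{dist}(\zeta_{u_0},\mathcal K)$ is nonnegative, because $\zeta_0\in\mathcal K$. By~\eqref{eq:move}, applied from $u_0$, its mean tends to zero. Put $e=\zeta_{u_0}/|\zeta_{u_0}|$. As $|\zeta_{u_0}|\to\infty$, we have $|\zeta_{u_0}-z|=|\zeta_{u_0}|-\ip ze+o(1)$ uniformly in $z\in\mathcal K$. Hence $\max_{z\in\mathcal K}\ip ze-\ip{\zeta_0}e\to0$ in probability. In every subsequential limit of $(\zeta_0,e)$, the direction is uniform and the first component is its maximizer. This proves (i).

\medskip
Steps 2 and 3 use no assumption on the tails beyond finite variance. Let
\[s_*=\min\bigl\{L,\ \inf\{s:\Lambda\ge\sqrt L\}\bigr\}.\]
Initially $\Lambda\le|v|^2/2=O(1)$, so $s_*>0$ for large $L$.

\medskip\noindent\textbf{Step 2. Brownian motion before $s_*$.}
We claim that, for each $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:bm}
\E\sup_{s\le\min\{s_*,(1-\varepsilon)L\}}|v_s-\beta_s|=O(1).
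\end{equation}
In this range $u\ge e^{\varepsilon L}$. Let $|v'|\le\sqrt{\varepsilon L}$. Splitting at $|\xi|=\sqrt u/L$ and using Chebyshev's inequality gives
\[e^{\Lambda_u(v')}\le e^{1/\sqrt L}+e^{\varepsilon L/2}dL^2/u.\]
So $\Lambda_u(v')-\Lambda_u(v)\le3/\sqrt L$ for all $v$, when $L$ is large. By convexity, $\ip{\nabla\Lambda}{v'-v}\le3/\sqrt L$. Maximizing over $v'$ yields
\[\sqrt{\varepsilon L}\,|\nabla\Lambda|\le\ip v{\nabla\Lambda}+3/\sqrt L.\]
Integrate up to $\min\{s_*,(1-\varepsilon)L\}$. Optional stopping in~\eqref{eq:v} gives $\E\int\ip v{\nabla\Lambda}\dd s\le2\sqrt L+d/U$. Hence $\E\int|\nabla\Lambda|\dd s\le6/\sqrt\varepsilon$, which proves~\eqref{eq:bm}.

\medskip\noindent\textbf{Step 3. The magnitude freezes at $s_*$.}
We claim that
\begin{equation}\label{eq:freeze}
\frac{\log(\sigma+\sigma|\zeta_0|)}{\log\sigma}-\frac{s_*}L\longrightarrow0\quad\text{in probability}.
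\end{equation}
At any stopping time $s\le2L$, Proposition~\ref{prop:cons} gives $\E Z=O(L)$ and $\E[|\zeta_0-\zeta_u|/\sqrt u]=O(\sqrt L)$. So at such a time, with probability tending to one,
\begin{equation}\label{eq:whp}
Z\le L^2,\qquad|\zeta_0-\zeta_u|\le L\sqrt u.
\end{equation}
Let $u_*=e^{L-s_*}\ge1$. At time $s_*$, this gives $|v|^2=Z+2\Lambda\le4L^2$, and hence $|\zeta_0|\le3L\sqrt{u_*}$.

For a lower bound, suppose that $s_*<L$, and put
\[N_s=\int_{s_*}^s\ip{\nabla\Lambda}{\dd\beta}+\frac14\int_{s_*}^s|\nabla\Lambda|^2\dd s'.\]
Then $e^{-N/2}$ is a positive local martingale started at $1$. So $\inf N\ge1-\sqrt L$, except with probability at most $e^{-(\sqrt L-1)/2}$. On this event,~\eqref{eq:v} and~\eqref{eq:out} give $\Lambda\ge1+\frac12\int_{s_*}^s\Lambda\dd s'$, and therefore $\Lambda\ge e^{(s-s_*)/2}$. At $s=s_*+8\log L$ we obtain $|v|\ge\sqrt{2\Lambda}\ge L^2$. Applying~\eqref{eq:whp} at this time gives $|\zeta_0|\ge L^{-4}\sqrt{u_*}$.

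Whether or not $s_*<L$, it follows that $2\log(1+|\zeta_0|)=L-s_*+O(\log L)$ with probability tending to one. This proves~\eqref{eq:freeze}.

\medskip\noindent\textbf{Step 4. The region where $\Lambda$ is small.}
Suppose that Assumption~\ref{ass:tail} holds, and write $u=U^{1-\theta}$. We prove two deterministic statements.
\begin{enumerate}
\item[(a)] For fixed $M,\varepsilon>0$, we have $\Lambda_u(\sqrt Lx)\le o(1)$ uniformly over $\theta\ge0$ and $|x|\le M$ with $|x|_K^2\le1-\theta-\varepsilon$.
\item[(b)] If $\theta<1$, $|x|_K^2>1-\theta$ and $x_L\to x$, then $\liminf\Lambda_u(\sqrt Lx_L)/L>0$.
\end{enumerate}
For (a), put $\bar\nu=\min\{\nu,M^2/\varepsilon+2\}$. Since $\nu\ge2$ and $1-\theta\ge\varepsilon$, every unit vector $e$ satisfies
\[\ip xe_+^2\le\bar\nu(e)(1-\theta)-2\varepsilon.\]
Cover the unit sphere by finitely many balls with centers $e_j$ and radii $\eta_j/2$. Choose each $\eta_j$ so small that $\Prob(|\xi-re_j|<\eta_jr)\le r^{\varepsilon-\bar\nu(e_j)}$ for large $r$, and that $\ip x{z/|z|}_+^2\le\ip x{e_j}_+^2+\varepsilon/2$ whenever $|z-e_j|<\eta_j$ and $|x|\le M$.

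The shell $\sqrt u/L\le|\xi|\le L\sqrt u$ is covered by $O(\log L)$ balls $\{|\xi-re_j|<\eta_jr\}$, each with $\log r=(1-\theta)L/2+O(\log L)$. The exponent in the definition of $\Lambda_u(\sqrt Lx)$ is at most $\frac L2\ip x{\xi/|\xi|}_+^2$. So each ball contributes at most $\exp(-\varepsilon L/4+O(\log L))$ to the expectation. Off the shell, the exponent is at most $M/\sqrt L$ for large $L$. This proves (a).

For (b), choose $e$ with $a:=\ip xe>\sqrt{\nu(e)(1-\theta)}$. Restrict the expectation to $|\xi-re|<\eta r$, where $r=a\sqrt{uL}$. This event has probability at least $r^{-\nu(e)-o(1)}$. On it, the exponent is $L(a^2/2+O(\eta)+o(1))$. Letting $L\to\infty$ and then $\eta\to0$ bounds the lower limit in (b) from below by $\frac12(a^2-\nu(e)(1-\theta))>0$.

\medskip\noindent\textbf{Step 5. Proof of (iii).}
The process $\beta_{\theta L}/\sqrt L$, $0\le\theta\le1$, is a standard Brownian motion. Take any subsequence along which it converges in law, jointly with $s_*/L$, to a pair $(b,\vartheta)$. By~\eqref{eq:bm} and Skorokhod's representation theorem, we may assume that almost surely
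\[s_*/L\to\vartheta,\qquad v_{\theta L}/\sqrt L\to b_\theta\ \text{ for }\theta<\vartheta,\qquad v_{s_*}/\sqrt L\to b_\vartheta\ \text{ if }\vartheta<1.\]
If $\vartheta<1$, then eventually $\Lambda=\sqrt L$ at time $s_*$, and (a) forces $|b_\vartheta|_K^2\ge1-\vartheta$. Since $\Theta\le1$, we have $\vartheta\ge\Theta$ in all cases.

For $\theta<\vartheta$, we eventually have $\Lambda\le\sqrt L$ at time $\theta L$, so (b) gives $|b_\theta|_K^2\le1-\theta$. On $\{\Theta<1\}$, let $n$ be a subgradient of the gauge at $b_\Theta$. By the strong Markov property, $\ip n{b_\theta-b_\Theta}\ge0$ at times $\theta>\Theta$ arbitrarily close to $\Theta$. At these times $|b_\theta|_K^2\ge1-\Theta>1-\theta$. Hence $\vartheta\le\Theta$. Thus $s_*/L\Rightarrow\Theta$, and~\eqref{eq:freeze} proves (iii).

\medskip\noindent\textbf{Step 6. Proof of (ii).}
Here $\nu\equiv\infty$, so $s_*/L\to1$ in probability. At $s=(1-\varepsilon)L$, the identity $Z=|v|^2-2\Lambda$ and~\eqref{eq:bm} give $Z/L\Rightarrow(1-\varepsilon)\chi_d^2$. By~\eqref{eq:moments}, the change of $Z$ from there to level $u=1$ has $L^2$-norm $O(\sqrt\varepsilon L)$. Letting $\varepsilon\to0$ gives $-2\log f_1(\zeta_1)/L\Rightarrow\chi_d^2$.

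By Lemma~\ref{lem:semi}, $f_u\in\mathcal S(h+u)\subset\mathcal S(h)$. That lemma and the martingale property give
\begin{equation}\label{eq:l2}
h\,\E|\nabla\log f_u(\zeta_u)|^2\le-2\log\bigl((2\pi h)^{d/2}f_U(\zeta_U)\bigr)\qquad(0<u\le U).
\end{equation}
The right side is $O(L)$. So the martingale~\eqref{eq:mart} converges in mean square, and its change over $u\in(0,1]$ has variance $O(L)$. Its limit is $\log f(\zeta_0)$, because $f$ is bounded, positive and continuous. This proves (ii).

\subsection{Proofs of Corollary~\ref{cor:moments} and Proposition~\ref{prop:short}}\label{app:last}
\begin{proof}[Proof of Corollary~\ref{cor:moments}]
If all moments are finite, Theorem~\ref{thm:limits}(iii) applies with $\Theta=1$. Otherwise there are $p>0$ and points $z_n$ with $|z_n|\to\infty$ and $\Prob(|\xi-z_n|\le1)\ge|z_n|^{-p}$. Indeed, if there were none, summing over a lattice cover by unit balls would make every moment finite.

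Choose $U=U_n$ so that $|z_n|=U^{1/4}\sqrt L$, and put $e_n=z_n/|z_n|$. At $u=\sqrt U$, restricting the expectation to $|\xi-z_n|\le1$ gives
\[\Lambda_u(\sqrt Lx)\ge L\bigl(\ip x{e_n}-\tfrac12-\tfrac p4-o(1)\bigr),\]
uniformly for bounded $x$. By~\eqref{eq:bm},
\[\liminf_n\Prob(s_*\le L/2)\ge c_p:=\Prob\bigl(\mathcal N(0,1)>1+p/4\bigr)>0.\]
Apply Proposition~\ref{prop:reduce} with $\varepsilon=c_p/2$, and let $\sigma_n$ correspond to $U_n$. By~\eqref{eq:freeze}, along this sequence the ratio is at most $2/3$ with probability at least $c_p/2-o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
With $\tau=t_*$, condition~\eqref{eq:good} holds with probability at least $\Prob(X\in\operatorname{int}\mathcal C)-o(1)$, and $\mathcal C$ can be chosen to make this close to one. By Step~2 of Appendix~\ref{app:reduce}, the law of $\widehat\Xi/\sigma$ converges in total variation to the law $Q$ of $\zeta_0$ started from $\zeta_U\sim f_U$. The bound~\eqref{eq:l2} uses only $f\in\mathcal S(h)$, and it gives $\E[\log f(\zeta_0)\mid\zeta_U]=\log f_U(\zeta_U)$. Taking expectations proves the identity. The entropy $H(f)$ is finite because $f$ is bounded with finite variance, and the strict inequality follows from the entropy power inequality.
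\end{proof}

\end{document}
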